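\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\trdeg}{trdeg}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title[Words in Specht's criterion]{\bf The Number of Words in Specht's Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Unitary similarity, Specht's criterion, trace invariants}

\begin{abstract}
A set of words is a test set if the traces of these words in $A$ and $A^*$
determine every complex $n\times n$ matrix $A$ up to unitary similarity.
We prove that the least number of words in a test set is of order $n^3$,
and that the least total length of a test set is $\exp(n^{1/2+o(1)})$.
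We also give a randomized polynomial-time construction which, with high
probability, yields a possibly larger test set that can be evaluated with
polynomially many matrix multiplications. For simultaneous unitary similarity
of pairs of matrices, exponentially many words are necessary.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Two matrices $A,B\in\C^{n\times n}$ are unitarily similar when $B=UAU^*$ for
some unitary $U$. For a word $w$ in the letters $s,t$, let $w(A)$ be the result
of substituting $A$ for $s$ and $A^*$ for $t$. We say that $w$ \emph{separates}
$A$ and $B$ if
\begin{equation}
\tr w(A)\ne\tr w(B).
\end{equation}
By Specht's theorem~\cite{Specht}, $A$ and $B$ are unitarily similar if and
only if no word separates them. Following~\cite{Djokovic}, we call a set of
words a \emph{test set} for order $n$ if every two $n\times n$ matrices that
are not unitarily similar are separated by one of its words. Let $N(n)$ be the
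least number of words in a test set, and let $T(n)$ be the least sum of their
lengths.

Nesterenko~\cite{Nesterenko} observed that the number of words in the
Specht--Pearcy criterion appears to be far larger than necessary. He then took
the other route to unitary similarity, that of canonical
forms~\cite{Littlewood,FHS}, and constructed finite canonical families for
nonderogatory matrices. Here we return to his observation and find how many
words are needed. Earlier work on this question is of three kinds.

The first treats small orders. There are test sets of $3$ words for
$n=2$~\cite{Murnaghan}, of $7$ words for $n=3$~\cite{Sibirskii}, and of $20$ and
$91$ words for $n=4$ and $n=5$~\cite{Djokovic}.

The second bounds the length of the words. Pearcy's bound $2n^2$~\cite{Pearcy}
was lowered by Laffey~\cite{Laffey}, to $O(n^{3/2})$ by
Pappacena~\cite{Pappacena}, and to $O(n\log n)$ by Shitov~\cite{Shitov}; see
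also~\cite{Sprung}. Words of length at least $n$ are needed to separate the
cyclic shift matrix from its multiple by $e^{i\pi/n}$. So the set of all words
up to a sufficient length always has exponential size. We know of no earlier
subexponential bound for $N(n)$ or $T(n)$.

The third replaces words by linear combinations of words. By a standard
dimension count, $O(n^2)$ generic combinations of traces suffice, and explicit
small families were constructed by Forbes and Shpilka~\cite{FS} and by
Lu~\cite{Lu}. These results do not reduce the number of words.

We prove the following. There is no restriction on the matrices.

\begin{theorem}\label{th:number}
$\quad n^3/150-O(n^2)\le N(n)\le 4n^3+4n^2+2n$.
\end{theorem}

Thus polynomially many words suffice. Their number nevertheless exceeds, by a
factor of order $n$, the real dimension $n^2+1$ of the space of unitary
similarity classes. The next theorem shows that a test set of polynomial size
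must contain very long words.

\begin{theorem}\label{th:length}
For $n\ge2$,
$\quad 2^{\sqrt{n/2}-2}\le T(n)\le\exp\bigl(O(\sqrt n\,\log^{3/2}n)\bigr)$.
\end{theorem}

Long words need not be expensive. A \emph{program} is a sequence of words, each
of which is empty, a letter, or the product of two earlier ones. It is stored as
a list of instructions, and evaluating it at $A$ takes at most one matrix
multiplication per instruction.

\begin{theorem}\label{th:program}
There is a randomized algorithm which, given $n$, runs in time $n^{O(1)}$ and
outputs a program whose words, with probability at least $1-2^{-n}$, form a test
set for order $n$.
\end{theorem}

The test set in Theorem~\ref{th:program} has polynomial size, but we do not
claim that this size is $O(n^3)$. The theorem counts exact matrix
multiplications and says nothing about rounding errors.

The upper bounds are special to a single matrix. For pairs of matrices,
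Wiegmann's analogue~\cite{Wiegmann} of Specht's theorem needs about $2^n/n$
words or more, whatever their lengths (Proposition~\ref{pr:pairs}).

We regard a word as a path on the integers. In Section~2 we show that it is
enough to consider $2n$ families of paths. In Section~3 we construct, in each
family, a random word that can replace the whole family for any given pair of
matrices. Its path goes back and forth inside every strip that it crosses, in
the manner of Bing's crooked chains~\cite{Bing}. Section~4 contains the lower
bounds, and Section~5 the proof of Theorem~\ref{th:program}.

\section{Preliminary constructions}

The \emph{path} of a word starts at level $0$ and, reading from the left, goes
one step up for each $s$ and one step down for each $t$. The \emph{degree} of
the word is the final level. Its \emph{height} is the difference between the
highest and the lowest level. Its \emph{fall} is the largest amount by which the
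level at one time exceeds the level at the same or a later time. We write $|w|$
for the length of $w$ and $1$ for the empty word. The word $w^*$ is obtained by
reversing $w$ and exchanging the letters, so that $w^*(A)=w(A)^*$.

A \emph{crossing} of height $h$ is a word whose path goes from $0$ to $h$ inside
$[0,h]$. Let $C_h$ be the set of these words. Then $C_0=\{1\}$ and
$C_hC_h^*C_h\subset C_h$. In a product of sets of words, all factors are chosen
independently.

Throughout, $m=4n^2$, and $M$ denotes a square matrix of order at most $2n$. For
a set of words $W$, let $[W]$ be the complex linear span of the matrices $w(M)$,
$w\in W$. The product of two spaces of matrices is the span of the products of
their elements. Thus $[VW]=[V][W]$ and $[W^*]=[W]^*$.

\begin{lemma}\label{le:cut}
(i) Every word has a cyclic shift in $C_aC_b^*$ for some $a,b\ge0$. For a word
of degree $0$ and height $h$ one can take $a=b=h$.

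(ii) Let $\theta\ge0$. A crossing of fall greater than $\theta$ can be written
as $y_1y_2^*y_3\cdots y_{2r+1}$, where each $y_i$ is a crossing of height
greater than $\theta$ and of fall at most $\theta$.
\end{lemma}

\textbf{Proof.} (i) Passing to $w^*$ if necessary, let the nonempty word $w$
have degree $d\ge0$. Extend its level function to all integer times by
$\lambda(i+|w|)=\lambda(i)+d$. Choose $p\le q$ maximizing
$b=\lambda(p)-\lambda(q)$. Since $d\ge0$, we may assume $q-p<|w|$. By
maximality, the path stays in $[\lambda(q),\lambda(p)]$ between the times $p$
and $q$, and in $[\lambda(q),\lambda(p)+d]$ between the times $q$ and $p+|w|$.
So the shift starting at $q$ lies in $C_{b+d}C_b^*$. If $d=0$, then $b$ is the
height.

(ii) Cut the crossing at two times $p<q$ that realize its fall. By maximality,
the path does not rise above $\lambda(p)$ before time $q$, and does not go below
$\lambda(q)$ after time $p$. The three parts therefore have the form
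$u_1,u_2^*,u_3$, where the $u_i$ are shorter crossings of height greater than
$\theta$. Apply induction to those $u_i$ whose fall exceeds $\theta$. \qed

\begin{lemma}\label{le:window}
Let $1\le j\le h$, and let $y\in C_h$ have fall at most $j$. Then
\[
y(M)\in\bigl[C_j\,(C_{j-1}^*C_j)^{h-j}\bigr].
\]
\end{lemma}

\textbf{Proof.} We use induction on $h$, the case $h=j$ being trivial. Let
$h>j$. The last visit to level $0$ precedes the first visit to level $j+1$. Cut
$y$ just after the former and just before the latter. This gives $y=pcq$ with
$pc\in C_j$, $c\in C_{j-1}$ and $cq\in C_{h-1}$, and $cq$ has fall at most $j$.
Let $c^+$ be the Moore--Penrose inverse of $c(M)$. Then
\[
y(M)=(pc)(M)\;c^+\;(cq)(M).
\]
By the singular value decomposition, $c^+$ is a linear combination of the values
at $M$ of the words $(c^*c)^kc^*$, $k\ge0$. Hence $c^+\in[C_{j-1}^*]$, and it
remains to apply the induction hypothesis to $cq$. \qed

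\medskip
The next statement reduces Specht's criterion to $2n$ infinite families of
words.

\begin{theorem}\label{th:families}
Two $n\times n$ matrices $A,B$ are unitarily similar if they are not separated
by any word from the sets
\begin{equation}\label{eq:families}
C_hC_h^*\quad(1\le h<n),\qquad C_{2m+d}\,C_{2m}^*\quad(0\le d\le n).
\end{equation}
\end{theorem}

\textbf{Proof.} \emph{Step 1: two kinds of blocks.} Up to unitary similarity,
$A$ and $B$ are direct sums of irreducible blocks, that is, of matrices $G$ such
that $G$ and $G^*$ have no nontrivial common invariant subspace. Call a block
\emph{short} if all words of height at least $n$ vanish on it, and \emph{long}
otherwise.

Let $G$ be long. Passing to a subword and possibly to its adjoint, we find a
word of degree $n$ that does not vanish on $G$. Let $V_j$ be the sum of the
ranges of $w(G)$ over all words of degree at least $j$. Then
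$V_0\supset\dots\supset V_n\ne0$, so $V_j=V_{j+1}\ne0$ for some $0\le j<n$. Since
$GV_j\subset V_{j+1}$ and $G^*V_{j+1}\subset V_j$, this subspace is the whole
space. Hence so is $V_1$. Every word of positive degree has a prefix of degree
$1$, so the ranges of the words of degree $1$ span the whole space. Applying
this to $G^*$ gives the same for degree $-1$.

Write $A=A'\oplus A''$ and $B=B'\oplus B''$, where $A',B'$ collect the long
blocks. Let $M=A'\oplus B'$ act on $H=H_A\oplus H_B$. On block diagonal matrices
put
\[
f(x)=\tr(x|_{H_A})-\tr(x|_{H_B}),
\]
so that $f(xy)=f(yx)$. Let $\cA_d$ be the span of the values at $M$ of the words
of degree $d$. Then $\cA_0$ is a unital $*$-algebra,
$\cA_d\cA_{d'}\subset\cA_{d+d'}$, and
\begin{equation}\label{eq:full}
\cA_dH=H\qquad\text{for all }d\in\mathbb Z.
\end{equation}
The words in $C_{2m+d}C_{2m}^*$ vanish on $A''$ and $B''$. So by hypothesis $f$
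vanishes on $[C_{2m+d}C_{2m}^*]$ for $0\le d\le n$.

\emph{Step 2: $f$ vanishes on $\cA_d$ for $0\le d\le n$.} Let $\mathcal D_j$ be
the span of the values of the words of degree $0$ whose paths stay in $[0,j]$.
The algebra $\mathcal D_{j+1}$ is generated by the identity and
$M\mathcal D_jM^*$. Hence the increasing chain $\mathcal D_j$ is constant from
its first repetition on, and $\mathcal D_j=\mathcal D_m$ for $j\ge m$. The same
holds for paths below level $0$. In a word of degree $d\ge0$, we can therefore
replace each excursion above level $d$ or below level $0$ by a linear
combination of excursions of height at most $m$. So $\cA_d$ is spanned by words
whose paths stay in $[-m,d+m]$. With $P=[C_m]$, this gives
\[
P\cA_dP\subset[C_{2m+d}].
\]
Consequently $f$ vanishes on $(P\cA_dP)(P\cA_0P)^*$. Using cyclicity and
$\cA_d=\cA_0\cA_d\cA_0$, we obtain
\[
f(\cA_dIJ)=0,\qquad\text{where}\quad I=\cA_0PP^*\cA_0,\quad J=\cA_0P^*P\cA_0 .
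\]
Both $I$ and $J$ are ideals of $\cA_0$. Cutting a word of degree $m$ at its
first visit to level $m$, and at the last visit to $0$ before that, shows that
$\cA_m=\cA_0P\cA_0$. Since $PP^*H=PH$, it follows from \eqref{eq:full} that
$IH=\cA_0PH=\cA_mH=H$. An ideal of $\cA_0$ is generated by a central orthogonal
projection, so $I=\cA_0$. In the same way $J=\cA_0$. This proves the claim.

\emph{Step 3: $f$ vanishes on every $\cA_d$.} The identity is a sum of minimal
orthogonal projections $e\in\cA_0$, and $f(x)=\sum_ef(exe)$. Fix one such $e$,
so that $e\cA_0e=\C e$. Since $f(e)=0$, the spaces $eH_A$ and $eH_B$ have the
same dimension $\rho\ge1$.

By \eqref{eq:full}, $e\cA_{-j}\ne0$ for each $j$, so we can choose a nonzero
$x_j\in\cA_je$. The matrix $x_j^*x_j$ is a positive multiple of $e$. If
$e\cA_ie=0$ for $0<i<p$, then the $\rho$-dimensional subspaces
$x_0H_A,\dots,x_{p-1}H_A$ of $H_A$ are mutually orthogonal. Hence there is a
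least $p\ge1$ with $e\cA_pe\ne0$, and $p\rho\le n$.

Choose $u\in e\cA_pe$ with $u^*u=e$, and regard it as a unitary operator on
$eH$. For $k\in\mathbb Z$ and $0\le r<p$ we have
$e\cA_{kp+r}e\subset u^k\,e\cA_re\subset\C u^k$. By Step~2, $f(u^k)=0$ for
$1\le k\le\rho$. Newton's identities now show that $u$ has the same eigenvalues
on $eH_A$ and on $eH_B$. Thus $f(u^k)=0$ for all $k\in\mathbb Z$, and the claim
follows.

\emph{Step 4: the short blocks.} We have shown that all words, including the
empty one, have equal traces on $A'$ and $B'$. A word of nonzero degree has a
power of height at least $n$, so its values on $A''$ and $B''$ are nilpotent. A
word of height at least $n$ vanishes on them. By Lemma~\ref{le:cut}(i), any
other nonempty word is a cyclic shift of a word in $C_hC_h^*$ with $1\le h<n$,
and so does not separate $A$ and $B$. Hence no word separates $A$ and $B$, and
Specht's theorem applies. \qed

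\section{Algorithm for constructing a test set}

We define subsets $Y_h,W_h$ of $C_h$ by recursion. Put $W_0=\{1\}$. For $h\ge1$
do the following.

(i) Put $Y_1=\{s\}$, and $Y_h=W_{h-1}W_{h-2}^*W_{h-1}$ if $h\ge2$.

(ii) Choose one word $b_h\in Y_h$, called the \emph{base}, and put
$L_h=\{(b_hb_h^*)^k:k\ge1\}$.

(iii) Put
\begin{equation}\label{eq:W}
W_h=(Y_hY_h^*)^m\,L_h\,(Y_hY_h^*)^m\,Y_h .
\end{equation}

Once the bases are chosen, a word of $W_h$ is specified by a finite list of
exponents. We say that $b_1,\dots,b_h$ \emph{suit} $M$ if $[W_j]=[C_j]$ for all
$j\le h$.

\begin{lemma}\label{le:base}
Suppose that $b_1,\dots,b_{h-1}$ suit $M$. Then there are at most $2n$ linear
functionals, none identically zero on $[Y_h]$, such that $b_1,\dots,b_h$ suit
$M$ whenever all of these functionals are nonzero at $b_h(M)$.
\end{lemma}

\textbf{Proof.} Let $Q=[Y_h]$ and $E=QQ^*$. The space $Q$ contains the value of
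every word in $C_h$ of fall at most $h-1$. For $h\ge2$ this is
Lemma~\ref{le:window} with $j=h-1$, and for $h=1$ the only such word is $s$.
Lemma~\ref{le:cut}(ii) with $\theta=h-1$ then gives
\begin{equation}\label{eq:generate}
[C_h]=\sum_{k\ge0}E^kQ .
\end{equation}
We may assume $Q\ne0$. Let $g=\sum q_iq_i^*\in E$, where the $q_i$ form a basis
of $Q$, and let $H$ be the range of $g$. Every element of $Q$ has its range in
$H$. We regard the elements of $E$ as operators on $H$, where $g$ is positive
definite.

Put $\cB_j=E^jg^{-j}$ for $j\ge0$. Then $\cB_j\subset\cB_{j+1}=E\cB_jg^{-1}$. So
this chain is constant from its first repetition on, and $\cB_j=\cB$ for all
$j\ge m$, where $\cB=\cB_m$. From $g\cB g^{-1}\subset E\cB g^{-1}=\cB$ we get
$g\cB=\cB g$. Hence
\[
E^j=\cB g^j=g^j\cB\quad(j\ge m),\qquad
\cB\cB=E^{2m}g^{-2m}=\cB,\qquad \cB^*=g^{-m}E^m=\cB .
\]
Thus $\cB$ is a unital $*$-algebra on $H$. It has at most $2n$ minimal central
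projections $e_i$. Since $e_ig\ne0$, the linear map $q\mapsto e_iq$ is nonzero
on $Q$. For each $i$, take as a functional one matrix entry of this map that is
not identically zero.

Suppose that $b=b_h(M)$ satisfies $e_ib\ne0$ for all $i$. Let $x=(bb^*)^k$ with
$k\ge1$. Then $xg^{-k}\in\cB$ has the same range as $b$, so it has a nonzero
component in every simple summand of $\cB$. Therefore $\cB xg^{-k}\cB=\cB$, and
\[
E^mxE^m=g^m\,\cB xg^{-k}\cB\,g^{k+m}=E^{2m+k}.
\]
By \eqref{eq:W} and \eqref{eq:generate},
$[W_h]=E^{2m+1}[C_h]\supset g^{2m+1}[C_h]$. The last space has the same
dimension as $[C_h]$, and $[W_h]\subset[C_h]$. \qed

\medskip
By an \emph{exponential sum} we mean a function
$k\mapsto\sum_i\gamma_i\lambda_i^k$ with $\gamma_i\in\C$ and $\lambda_i>0$. By
Rolle's theorem, a nonzero exponential sum with at most $z$ terms has fewer than
$z$ real zeros. The entries of $(bb^*)^k$, $k\ge1$, are exponential sums in
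which the $\lambda_i$ are the nonzero eigenvalues of $bb^*$. We need the
following form of the Schwartz--Zippel lemma~\cite{Schwartz}.

\begin{lemma}\label{le:SZ}
Let $F(k_1,\dots,k_r)$ be a function of positive integers, not identically zero,
which in each variable separately is an exponential sum with at most $z$ terms.
If the $k_i$ are independent and uniform in $\{1,\dots,K_i\}$, then $F=0$ with
probability at most $z\sum_i1/K_i$.
\end{lemma}

\textbf{Proof.} Fix a point where $F\ne0$, and replace its coordinates by the
random ones, one at a time. If the value is nonzero before the $i$th
replacement, it becomes zero with probability at most $z/K_i$. \qed

\begin{proposition}\label{pr:random}
Let $V$ be a product of $r$ sets of the form $C_j$ or $C_j^*$ with $j\le h$. Put
$c=3(4m+1)$. For every integer $R\ge1$ there is a random word $w\in V$ with
\[
|w|\le r(2R+1)(16Rc^2)^h
\]
which has the following property. For every $M$ and every linear functional $f$
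that is not identically zero on $[V]$,
\[
\Pr\{f(w(M))=0\}\le(8n^2h+4nr)/R .
\]
\end{proposition}

\textbf{Proof.} Unfolding the recursion expresses each of $W_j$ and $Y_j$ as a
product of at most $c^j$ letters and of factors $L_i=L_i^*$, $i\le j$. The
factor $L_i$ occurs at most $c^{j-i}$ times, and $L_j$ does not occur in $Y_j$.
To \emph{draw} a word from $W_j$ or $Y_j$, choose the exponent in each
occurrence of $L_i$ independently and uniformly from
$\{1,\dots,R(2c)^{j-i}\}$. In Lemma~\ref{le:SZ}, with $z=2n$, the exponents of
one such draw contribute at most
\[
2n\sum_{i\le j}\frac{c^{j-i}}{R(2c)^{j-i}}\le\frac{4n}{R}.
\]

Draw the bases $b_1,\dots,b_h$ successively from $Y_1,\dots,Y_h$. By
Lemma~\ref{le:base}, they fail to suit $M$ with probability at most
$h\cdot2n\cdot4n/R$. Next replace each $C_j$ in $V$ by $W_j$, and draw the $r$
factors of $w$ independently. If the bases suit $M$, this replacement does not
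change $[V]$. In that case $f(w(M))=0$ with probability at most $4nr/R$.

For the length, put $\Gamma=16Rc^2$ and assume $|b_i|\le\Gamma^i$ for $i<j$. In
a word drawn from $Y_j$ or $W_j$, the letters and the factors $L_i$ with $i<j$
have total length at most
\[
c^j+2R\sum_{i<j}(2c^2)^{j-i}\Gamma^i
\le\Bigl(\frac1{16}+\frac{2R}{8R-1}\Bigr)\Gamma^j\le\Gamma^j .
\]
So $|b_j|\le\Gamma^j$. In $W_j$, the single factor $L_j$ adds at most
$2R\Gamma^j$. \qed

\medskip
We apply this with $M=A\oplus B$, taking for $f$ the difference of the traces of
the two diagonal blocks. The distribution of $w$ does not depend on $A$ and $B$.

\medskip
\textbf{Proof of the upper bound in Theorem~\ref{th:number}.} We use the
descending dimension argument that is standard for separating invariants. By
Schur's theorem it is enough to consider pairs of upper triangular matrices.
These form a space $\mathbb R^D$ with $D=2n(n+1)$, on which
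$\tr w(A)-\tr w(B)$ is a polynomial with complex coefficients.

Let $V$ be one of the sets \eqref{eq:families}, and let $Z_0\subset\mathbb R^D$
be the set of pairs separated by some word of $V$. By
Proposition~\ref{pr:random} with $R$ large, any finitely many pairs in $Z_0$ are
separated by one and the same word of $V$.

Given $Z_i\ne\emptyset$, choose a point of $Z_i$ in each irreducible component
of its Zariski closure in $\C^D$. Take a word $w_i\in V$ that separates all the
chosen pairs, and let $Z_{i+1}$ consist of the pairs in $Z_i$ that $w_i$ does
not separate. The closure of $Z_{i+1}$ has smaller dimension than that of $Z_i$.
So after at most $D+1$ steps no pairs remain. Doing this for each of the $2n$
sets and using Theorem~\ref{th:families}, we obtain $N(n)\le2n(D+1)$. \qed

\medskip
To control lengths we need a quantitative substitute for this argument. The next
lemma is of the type of Heintz and Schnorr~\cite{HS}, and its proof is the
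double sampling argument of~\cite{VC}.

\begin{lemma}\label{le:samples}
Let $w$ be a random word of length at most $\Delta$, where $\Delta\ge2$. There
is $q=O(n^2\log(n\Delta))$ such that, with probability at least $1-2^{-n}/(2n)$,
every pair of $n\times n$ matrices that $w$ separates with probability at least
$1/2$ is separated by one of $q$ independent copies of $w$.
\end{lemma}

\textbf{Proof.} Take $2q$ copies. If the first $q$ miss such a pair, then with
conditional probability at least $1/2$ that pair is separated by at least $q/2$
of the last $q$.

By~\cite{RBG}, polynomials in $D$ variables over a field whose degrees add up to
at most $\delta$ have at most $\binom{\delta+D}{D}\le(\delta+1)^D$ zero
patterns. Hence, as the pair varies, the set of copies that separate it takes at
most $(2q\Delta+1)^{4n^2}$ values. Exchange the $i$th and the $(q+i)$th copies
with probability $1/2$, independently for each $i$. This does not change the
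distribution. A given set of at least $q/2$ copies ends up entirely in the
second half with probability at most $2^{-q/2}$. So the probability of failure
is at most $2(2q\Delta+1)^{4n^2}2^{-q/2}$, which gives the claim. \qed

\medskip
\textbf{Proof of the upper bound in Theorem~\ref{th:length}.} Shitov's
theorem~\cite{Shitov} states that the algebra generated by a set of matrices of
order $\nu$ is spanned by their products of length at most $2\nu\log_2\nu+4\nu$.
Apply it to $M=A\oplus B$ and $M^*$. It follows that, if $A$ and $B$ are not
unitarily similar, they are separated by a word $v$ of length at most
$\ell=\lceil4n\log_2(2n)+8n\rceil$.

Put $\theta=\lceil\sqrt\ell\,\rceil$. By Lemma~\ref{le:cut}, a cyclic shift of
$v$ is a product of at most $\ell/\theta+2\le\theta+2$ nonempty pieces, each of
which is a crossing of fall at most $\theta$ or the adjoint of one. Replace each
of these crossings, of height $a$ say, by the set $C_a$ if $a\le\theta$, and by
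$C_\theta(C_{\theta-1}^*C_\theta)^{a-\theta}$ if $a>\theta$. The result is a
product $V$ of at most $2\ell$ sets $C_j$ or $C_j^*$ with $j\le\theta$. By
Lemma~\ref{le:window}, $f$ is not identically zero on $[V]$.

The product $V$ is determined by the sequence of degrees of the pieces, so there
are at most $(2\ell+1)^{\theta+2}$ possibilities for it. For each possibility,
apply Proposition~\ref{pr:random} with $R=16n^2\theta+16n\ell$. We get a random
word of length $n^{O(\theta)}$ and failure probability at most $1/2$.
Lemma~\ref{le:samples} then supplies $n^{O(1)}$ words of that length which
separate every pair separated by $V$. All these words together form a test set
of total length $n^{O(\theta)}=\exp(O(\sqrt n\log^{3/2}n))$. \qed

\section{Lower bounds}

We view a matrix as a weighted directed graph. Then $\tr w(A)$ is a sum over the
closed walks that spell $w$, where a step along an edge reads $s$ and a step
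against an edge reads $t$. Examples of order less than $n$ are padded with
zeros, which does not change the traces of nonempty words.

\medskip
\textbf{Proof of the lower bound in Theorem~\ref{th:number}.} Let $g,r\ge1$ with
$1+2g+5r\le n$, and put $h=g+3$. We show that a test set contains at least $r^2$
words of height exactly $h$.

Take the orthogonal sum of five copies $E_1,E_1',E_2,E_2',E_3$ of $\C^r$ and of
a space with orthonormal basis $e_0,e_1,e_1',\dots,e_g,e_g'$. Let $e_{g+1}$ and
$e_{g+1}'$ denote the all-ones vector $\mathbf 1$ of $E_1$ and of $E_1'$,
respectively. Put $\Lambda=\operatorname{diag}(1,\dots,r)$. For
$X\in\C^{r\times r}$ define an operator $A_X$ by
\begin{equation}
\begin{gathered}
e_0\mapsto e_1+e_1',\qquad e_i\mapsto e_{i+1},\qquad
e_i'\mapsto2e_{i+1}'\qquad(1\le i\le g),\\
E_1\xrightarrow{\ \Lambda\ }E_2\xrightarrow{\ I\ }E_3,\qquad
E_1'\xrightarrow{\ \Lambda\ }E_2'\xrightarrow{\ X\ }E_3,\qquad E_3\to0 .
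\end{gathered}
\end{equation}
The space is divided into layers $0,\dots,h$, from $\C e_0$ to $E_3$, and $A_X$
maps each layer into the next. Let $X$ range over the sphere of Frobenius radius
$2^{-g-1}$, which has dimension $2r^2-1$.

The matrices $A_X$ and $A_{-X}$ are not unitarily similar. Indeed, suppose that
$UA_XU^*=A_{-X}$. We have $A_{\pm X}^he_0=(I\pm2^gX)\Lambda\mathbf 1\ne0$, so
the kernel of $A_{\pm X}^h$ is $e_0^\perp$. Multiplying $U$ by a scalar, we may
assume $Ue_0=e_0$. Then $U$ fixes $e_1+e_1'$. It also fixes the image of this
vector under $A_{\pm X}^*A_{\pm X}$, which is a nonzero multiple of $e_1+4e_1'$.
Hence $U$ fixes $e_1$ and $e_1'$, and then all $e_i,e_i'$ with $i\le g+1$. On
$E_1$ and on $E_1'$ the operator $A_{\pm X}^*A_{\pm X}$ equals $\Lambda^2$, for
which $\mathbf 1$ is a cyclic vector. So $U$ is the identity on $E_1$ and
$E_1'$, and hence on $E_2$ and $E_2'$. For $v\in E_2$ and $v'\in E_2'$ we obtain
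\[
\langle Xv',v\rangle=\langle A_Xv',A_Xv\rangle
=\langle A_{-X}v',A_{-X}v\rangle=-\langle Xv',v\rangle ,
\]
which contradicts $X\ne0$.

Only words of height $h$ can separate $A_X$ and $A_{-X}$. A word of greater
height vanishes on both. A closed walk spelling a word of smaller height misses
layer $0$ or layer $h$. If it misses layer $h$, it uses no entry of $X$. If it
misses $e_0$, it uses entries of $X$ an even number of times, because only these
edges join the primed vertices to the others. In either case its weight is the
same for $X$ and $-X$.

Suppose that a test set has $q<r^2$ words of height $h$. Their traces on $A_X$
define a continuous map from the sphere to $\mathbb R^{2q}$. By the Borsuk--Ulam
theorem, this map takes equal values at some $X$ and $-X$, a contradiction.
Different values of $g$ give different heights, so
\[
N(n)\ge\sum_{1\le g<n/2}\Bigl\lfloor\frac{n-1-2g}{5}\Bigr\rfloor^2
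=\frac{n^3}{150}-O(n^2). \qed
\]

\medskip
\textbf{Proof of the lower bound in Theorem~\ref{th:length}.} Call a crossing
\emph{strict} if it meets its lowest and highest levels only at its ends. For
binary strings $\sigma$ of length $q$, define strict crossings $u_\sigma$ of
height $h=2q+1$ by
\[
u_\emptyset=s,\qquad u_{0\sigma}=s\,u_\sigma\,t^hs^h\,s,\qquad
u_{1\sigma}=s\,s^ht^h\,u_\sigma\,s .
\]
By induction, $|u_\sigma|=2q^2+2q+1$. Regard $u_\sigma$ as a path graph with
each edge directed towards the higher level. We say that $w$ \emph{covers}
$\sigma$ if some walk from the first to the last vertex of this graph spells
$w$.

We claim that a strict crossing $w$ of height $2q+1$ covers at most $|w|$
strings of length $q$. This is clear for $q=0$. Let $w$ be a strict crossing of
height $h+2$ that covers at least one string, where $h=2q+1$. Then $w=sw's$, and
the path of $w'$ goes up, down and up again across the whole strip $[1,h+1]$.
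Among the subwords of $w'$ that are strict crossings of height $h$, let $w_0$ be
the first and $w_1$ the last. They do not overlap.

A walk on $u_{0\sigma}$ spelling $w$ stays on $u_\sigma$ from its first arrival
at level $1$ until its first arrival at level $h+1$. So if $w$ covers $0\sigma$,
then $w_0$ covers $\sigma$. Symmetrically, if $w$ covers $1\sigma$, then $w_1$
covers $\sigma$. By induction, $w$ covers at most $|w_0|+|w_1|\le|w|$ strings,
and the claim is proved.

Now let $q\ge1$ and $h=2q+1$. Join the ends of the graph of $u_\sigma$ by a
second path, the graph of $s^h$. This gives a cycle with $2(q+1)^2$ vertices and
directed edges. Let $A_\sigma^+$ be its adjacency matrix, and let $A_\sigma^-$
be obtained by changing the sign of one edge. The difference
$\tr w(A_\sigma^+)-\tr w(A_\sigma^-)$ is twice the number of closed walks that
spell $w$ and have odd winding number. In particular, $u_\sigma t^h$ separates
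the two matrices.

Let $w$ separate at least one of these $2^q$ pairs. Then $w$ has degree $0$ and
height $h$, and after a cyclic shift it lies in $C_hC_h^*$. A closed walk
spelling $w$ now starts at the lowest vertex. If its winding number is odd, it
passes at least once along $u_\sigma$ from one end to the other. So $w$ has a
subword $y$ or $y^*$, where $y$ is a strict crossing of height $h$ that covers
$\sigma$. The subwords of $w$ that are strict crossings of height $h$, or
adjoints of such, do not overlap. By the claim, $w$ separates at most $|w|$ of
the pairs.

Thus $T(n)\ge2^q$ whenever $2(q+1)^2\le n$. For $n\ge8$ take
$q=\lfloor\sqrt{n/2}\rfloor-1$. For $n<8$ the bound is trivial. \qed

\medskip
For pairs $(A_1,A_2)$ under simultaneous unitary similarity, one uses words in
$s_1,t_1,s_2,t_2$, and test sets are defined in the same way.

\begin{proposition}\label{pr:pairs}
For $n\ge3$, a test set for pairs of $n\times n$ matrices has at least
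$(2^n-2^{n/2+1})/n$ words.
\end{proposition}

\textbf{Proof.} Let $v$ be a word of length $n$ in $s_1,s_2$ that is not a
proper power. Take a directed cycle whose edge labels spell $v$, and let $A_i$
be the adjacency matrix of the edges labelled $s_i$. Changing the sign of one
edge gives a second pair, which $v$ separates from the first.

Any word $w$ separating these pairs is spelled by a closed walk of nonzero
winding number. Put $t_i=s_i^{-1}$ and cancel the backtracking steps of the
walk. We see that $w$ is conjugate in the free group to a nonzero power of $v$.
This determines $v$ up to a cyclic shift. There are at least $(2^n-2^{n/2+1})/n$
such words $v$ up to cyclic shifts. \qed

\section{Cost of evaluation}

A word drawn from $W_h$ involves exponentially many independent exponents, so
Proposition~\ref{pr:random} does not give a short program. We have to reuse
subwords while keeping the two factors of each product algebraically
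independent. A small random shift achieves this.

Fix the bases. A \emph{description} of size $S$ is a sequence of sets of words
$U_1,\dots,U_S$ in which each $U_\nu$ is $\{1\}$, $\{s\}$, $\{t\}$, one of the
sets $L_j$, or a product $U_\alpha U_\beta$ with $\alpha,\beta<\nu$.

\begin{lemma}\label{le:shift}
Given a description of size $S$ and $0<\varepsilon<1$, one can generate a random
word $w\in U_S$ with the following property. For every $M$ and every linear
functional $f$ not identically zero on $[U_S]$, we have
$\Pr\{f(w(M))=0\}\le\varepsilon$. The word is produced as a program starting
from the letters and the words $b_jb_j^*$. The running time and the number of
instructions are polynomial in $n$, $S$ and $1/\varepsilon$.
\end{lemma}

\textbf{Proof.} Put $D=8n^2$, and let $R$ be the least power of two with
$R\ge2SD^2/\varepsilon$. Choose independent uniform shifts
$r_\nu\in\{1,\dots,R\}$. Introduce positive integer variables $k_{\nu,i}$, where
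$1\le\nu\le S$ and $i\in\mathbb Z$. Define words $u_{\nu,i}\in U_\nu$ by
\begin{equation}\label{eq:array}
u_{\nu,i}=\begin{cases}
a, & U_\nu=\{a\},\\
(b_jb_j^*)^{k_{\nu,i}}, & U_\nu=L_j,\\
u_{\alpha,i}\;u_{\beta,i+r_\nu}, & U_\nu=U_\alpha U_\beta .
\end{cases}
\end{equation}
The word $u_{\nu,i}$ depends only on the variables $k_{\mu,i'}$ with
$i\le i'\le i+SR$. The output will be $w=u_{S,0}$.

\emph{The field of functions.} Fix $M$. Consider the ring of functions that
depend on finitely many of the variables and are exponential sums in each
variable separately. It is an integral domain, by induction on the number of
variables. Indeed, if $FG=0$, then for each value of the last variable one of
$F,G$ vanishes identically in the others. One of the two does so for infinitely
many values, and is therefore zero.

By the \emph{coordinates} of a matrix we mean the real and imaginary parts of
its entries. There are at most $D$ of them. The coordinates of $u_{\nu,i}(M)$
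lie in this ring. Let $X_\nu$ be the complex Zariski closure of the set of
values taken by the coordinate vector of $u_{\nu,i}(M)$. It does not depend on
$i$. It is irreducible, and its dimension is the transcendence degree of these
coordinates over $\C$.

\emph{Independence of the factors.} Let $U_\nu=U_\alpha U_\beta$, and fix the
shifts with indices less than $\nu$. Let $x$ and $y$ be the coordinate vectors
of $u_{\alpha,0}(M)$ and $u_{\beta,r_\nu}(M)$. We claim that, for all but at
most $D^2$ values of $r_\nu$, the values of $(x,y)$ are Zariski dense in
$X_\alpha\times X_\beta$.

Let $K_p$ be the field generated over $\C$ by the coordinates of all
$u_{\mu,i}(M)$ with $\mu<\nu$ and $i\le p$. For a tuple $z$ put
\[
\delta_z(p)=\trdeg\bigl(K_p(z)/K_p\bigr).
\]
This is a nonincreasing function of $p$. We have $\delta_x(p)=0$ for $p\ge0$.
For $p<-SR$, the tuple $x$ and the generators of $K_p$ depend on disjoint sets
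of variables. A relation for part of $x$ over $K_p$ can then be specialized to a
nontrivial relation over $\C$, so $\delta_x(p)=\dim X_\alpha$. Thus $\delta_x$
decreases at no more than $D$ places, by $\dim X_\alpha$ in total.

The same holds for $y$, with total decrease $\dim X_\beta$. The construction
\eqref{eq:array} is invariant under $i\mapsto i+1$. So the places where
$\delta_y$ decreases form a fixed set translated by $r_\nu$. For all but at most
$D^2$ values of $r_\nu$, the two sets of places are therefore disjoint. Now
\[
\delta_{(x,y)}(p)=\delta_x(p)+\trdeg\bigl(K_p(x,y)/K_p(x)\bigr),
\]
and the last term is nonincreasing. Hence at each place $\delta_{(x,y)}$
decreases by at least as much as $\delta_x$ does, and likewise by at least as
much as $\delta_y$ does. When the two sets of places are disjoint, this gives
\[
\trdeg\bigl(\C(x,y)/\C\bigr)\ge\dim X_\alpha+\dim X_\beta .
\]
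Since $X_\alpha\times X_\beta$ is irreducible, the claim follows.

\emph{Choice of the exponents.} With probability at least
$1-SD^2/R\ge1-\varepsilon/2$, the density just proved holds at every product in
the description. Matrix multiplication is polynomial in the coordinates. So in
that case, by induction on $\nu$, the variety $X_\nu$ is the Zariski closure of
$\{u(M):u\in U_\nu\}$. In particular, $f(u_{S,0}(M))$ is not the zero function.

This function involves at most $S(SR+1)$ variables, and each variable occurs at
most $2^S$ times in $u_{S,0}$. In each variable it is therefore an exponential
sum with at most $(2^S+1)^{2n}$ terms. Choose the exponents independently and
uniformly from $\{1,\dots,K\}$, where $K$ is the least power of two with
\[
K\ge2S(SR+1)(2^S+1)^{2n}/\varepsilon .
\]
By Lemma~\ref{le:SZ}, the value is then zero with probability at most
$\varepsilon/2$.

Only the words $u_{\nu,i}$ with $0\le i\le(S-\nu)R$ are needed. By repeated
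squaring, each of them takes $O(\log K)$ multiplications. This gives the stated
bounds. \qed

\medskip
\textbf{Proof of Theorem~\ref{th:program}.} Put $h_0=2m+n$. Writing out the
recursion \eqref{eq:W} together with its adjoint, we obtain descriptions of size
$O(mh_0)=O(n^4)$ for all the sets $Y_h$ and $W_aW_b^*$ with $h,a,b\le h_0$. Put
$\varepsilon=1/(4nh_0+2)$. For each of the sets $C_aC_b^*$ in
\eqref{eq:families}, generate a random word as follows.

(i) For $h=1,\dots,h_0$, choose the base $b_h\in Y_h$ by Lemma~\ref{le:shift}.
Append its instructions to the current program. With every product $xy$ also
record $y^*x^*$, so that $b_hb_h^*$ is available afterwards.

(ii) Choose $w\in W_aW_b^*$ by Lemma~\ref{le:shift}.

This takes polynomial time. The program has polynomially many instructions, so
$|w|\le2^{n^{O(1)}}$. Let $A,B$ be separated by a word of $C_aC_b^*$. By
Lemma~\ref{le:base}, the bases fail to suit $A\oplus B$ with probability at most
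$2nh_0\varepsilon$. If they suit it, then $w$ fails to separate $A$ and $B$ with
probability at most $\varepsilon$. So $w$ separates them with probability at
least $1/2$.

Repeat (i) and (ii) independently as many times as Lemma~\ref{le:samples}
requires, which is polynomially many. Do this for each of the $2n$ sets
\eqref{eq:families}, and concatenate the programs. With probability at least
$1-2^{-n}$, the resulting words separate every pair that is separated by one of
these sets. By Theorem~\ref{th:families}, they then form a test set. \qed

\medskip
We have not determined the constant in Theorem~\ref{th:number} or the
logarithmic factor in Theorem~\ref{th:length}. We also do not know whether a
test set of polynomial size can be constructed in deterministic polynomial time.

\begin{thebibliography}{99}

\bibitem{Bing} R.~H. Bing, A homogeneous indecomposable plane continuum,
\emph{Duke Math. J.} 15 (1948), 729--742.

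\bibitem{Djokovic} D.~\v Z. Djokovi\'c, Poincar\'e series of some pure and mixed
trace algebras of two generic matrices, \emph{J. Algebra} 309 (2007), 654--671.

\bibitem{FS} M.~A. Forbes and A. Shpilka, Explicit Noether normalization for
simultaneous conjugation via polynomial identity testing, arXiv:1303.0084.

\bibitem{FHS} V. Futorny, R.~A. Horn and V.~V. Sergeichuk, A canonical form for
nonderogatory matrices under unitary similarity, arXiv:1112.3682.

\bibitem{HS} J. Heintz and C.-P. Schnorr, Testing polynomials which are easy to
compute, \emph{Proc. 12th ACM STOC} (1980), 262--272.

\bibitem{Laffey} T.~J. Laffey, Simultaneous reduction of sets of matrices under
similarity, \emph{Linear Algebra Appl.} 84 (1986), 123--138.

\bibitem{Littlewood} D.~E. Littlewood, On unitary equivalence,
\emph{J. London Math. Soc.} 28 (1953), 314--322.

\bibitem{Lu} Z. Lu, Explicit matrix hitting points for noncommutative algebraic
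branching programs, arXiv:2610.37677.

\bibitem{Murnaghan} F.~D. Murnaghan, On the unitary invariants of a square
matrix, \emph{An. Acad. Brasil. Ci.} 26 (1954), 1--7.

\bibitem{Nesterenko} Yu. Nesterenko, Unitary similarity of nonderogatory
matrices, arXiv:1303.1983.

\bibitem{Pappacena} C.~J. Pappacena, An upper bound for the length of a
finite-dimensional algebra, \emph{J. Algebra} 197 (1997), 535--545.

\bibitem{Pearcy} C. Pearcy, A complete set of unitary invariants for operators
generating finite $W^*$-algebras of type I, \emph{Pacific J. Math.} 12 (1962),
1405--1416.

\bibitem{RBG} L. R\'onyai, L. Babai and M.~K. Ganapathy, On the number of
zero-patterns of a sequence of polynomials, \emph{J. Amer. Math. Soc.} 14
(2001), 717--735.

\bibitem{Schwartz} J.~T. Schwartz, Fast probabilistic algorithms for
verification of polynomial identities, \emph{J. ACM} 27 (1980), 701--717.

\bibitem{Shitov} Ya. Shitov, An improved bound for the lengths of matrix
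algebras, \emph{Algebra Number Theory} 13 (2019), 1501--1507.

\bibitem{Sibirskii} K.~S. Sibirskii, A minimal polynomial basis of unitary
invariants of a square matrix of order three, \emph{Mat. Zametki} 3 (1968),
291--295.

\bibitem{Specht} W. Specht, Zur Theorie der Matrizen II,
\emph{Jahresber. Deutsch. Math.-Verein.} 50 (1940), 19--23.

\bibitem{Sprung} F.~I. Sprung, A log-log saving for matrix-algebra length and
terseness, arXiv:2607.16679.

\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis, On the uniform convergence of
relative frequencies of events to their probabilities,
\emph{Theory Probab. Appl.} 16 (1971), 264--280.

\bibitem{Wiegmann} N.~A. Wiegmann, Necessary and sufficient conditions for
unitary similarity, \emph{J. Austral. Math. Soc.} 2 (1961), 122--126.

\end{thebibliography}

\end{document}
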